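# On the Worst-Case Number of CCCP Iterations for Structural SVMs with Hidden Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concave-Convex Procedure (CCCP) is the standard method for training structural SVMs with hidden variables. Yen, Peng, Wang and Lin gave it a linear convergence rate, with constants that depend on the instance. We determine how long it can run when the hidden variable is a chain, that is, a path in a trellis with arbitrary feature vectors on its edges. With $d\ge2$ features, $n$ edges, and $n/d$ above an absolute constant, the worst-case number of iterations until exact termination is $\exp\Theta(d\log^2(n/d))$. In particular, two features and one training example can force $n^{\Omega(\log n)}$ iterations. On our instances it takes this many iterations even to reduce the distance to the limit by a factor of three. The termination bound also holds with constant probability from a Gaussian starting point. The main tool is a trellis whose longest-path function is a uniformly discretized parabola with $n^{\Omega(\log n)}$ pieces.

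## 1 Introduction

CCCP [2] minimizes a difference $F=u-v$ of convex functions by repeatedly replacing $v$ with a linearization. For the structural SVM with hidden variables [3], the variable is $w\in\mathbb R^d$ and

$$
\begin{aligned}
u(w)&=\tfrac12\|w\|^2+C\sum_i\max_{y,h}\big(w^T\Phi_i(y,h)+\Delta(y_i,y)\big),\\
v(w)&=C\sum_i\max_h\,w^T\Phi_i(y_i,h).
\end{aligned}\tag{1}
$$

Here $y_i$ is the label of example $i$, $h$ is the hidden variable, $\Phi_i$ is the feature map and $\Delta$ is the loss. One iteration imputes the hidden variables and solves a convex problem:

$$
h_i^t\in\arg\max_h\,(w^t)^T\Phi_i(y_i,h),\qquad
w^{t+1}=\arg\min_w\ u(w)-C\sum_i w^T\Phi_i(y_i,h_i^t).\tag{2}
$$

The *number of iterations* of a run is the first $t$ with $w^{t+1}=w^t$.

We study hidden state sequences of the kind imputed by the Viterbi algorithm. A *trellis* is a layered directed graph with one source, one sink and no parallel edges, in which every edge joins consecutive layers. In a *chain instance*, for each pair $(i,y)$ the variable $h$ ranges over the source–sink paths of a trellis, and $\Phi_i(y,h)$ is the sum of vectors attached to the edges of $h$. The *size* of the instance is its total number of edges. Let $T(n,d)$ be the largest number of iterations over chain instances of size at most $n$ with $d$ features, over all starting points and all ways of breaking ties in (2).

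Global convergence of CCCP is treated in [4] and [5], and [4] also proves finite termination for polyhedral programs. Yen et al. [1] write $v$ as a maximum of affine pieces, view CCCP as block coordinate descent, and derive a linear rate. They name (1) as an application. These results leave open how the speed depends on the size of the model, which may have exponentially many paths.

The slow examples we know of do not settle this. Those of Abbaszadehpeivasti, de Klerk and Zamani [6] and of Gratton and Toint [7] specify a separate piece of $v$ for every iteration. Among related alternating methods, the lower bound for Iterative Closest Point [8] is polynomial in fixed dimension. The exponential bound for $k$-means [9] uses a growing number of centers, and hence of variables.

The closest work concerns parametric shortest paths. With one parameter, the optimal path value has $n^{O(\log n)}$ pieces (Gusfield [10]) and can have $n^{\Omega(\log n)}$ pieces (Carstensen [11]; see also [12, 13]). Having many pieces does not by itself make CCCP slow. The procedure jumps to a point determined by the current slope, so each slope must send it to a place where only a slightly later piece is active.

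We construct a trellis with this property and prove a matching upper bound. For $d\ge2$ and $n/d\ge2^{23}$, with logarithms to base two,

$$
2^{\,d\log^2(n/d)/1200}\ \le\ T(n,d)\ \le\ 2^{\,27\,d\log^2(n/d)}.\tag{3}
$$

The lower bound uses one example, two labels, the zero-one loss and $C=1$. It shows that the linear rate of [1] cannot be made to guarantee a constant-factor reduction of the error in polynomially many iterations, even with two features. With one feature, $v$ has at most two linear pieces.

## 2 A Parabola as a Longest-Path Function

In this section we build a small trellis with two additive labels $a,b$. Its paths realize the points $(s,s^2)$ for a long range of consecutive integers $s$, and every other path lies well above the parabola.

We append one digit $r$ at a time, using $(Bs+r)^2=B^2s^2+2Brs+r^2$. Storing all the digits would take too many states. Instead we add $r$ to a register that already holds some value $Y$, obtain $rs$ as $(Y+r)s-Ys$, and later remove $r$. A recursion on three copies with a shifted node index is used in the parametric lower bounds [12, 13], and computing with an occupied register goes back to Ben-Or and Cleve [14]. What we add is a choice of labels that yields the parabola exactly and without gaps, and an invariant that controls the paths whose choices are inconsistent.

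Consider a layered graph whose first and last layers are both $\{0,\dots,R-1\}$, with three real labels $a,b,p$ on each edge. The labels of a path are the sums over its edges. For a path from node $Y$ of the first layer to node $Y'$ of the last, put

$$e=b-a^2,\qquad q=p-Ya.$$

Given an integer $N$, call the path *exact* if $Y'=Y$, $a\in\{0,\dots,N-1\}$ and $e=q=0$. The graph is an *$(R,N)$-module* if:

- **(M1)** for every $Y$ and every $s\in\{0,\dots,N-1\}$, some exact path starts at $Y$ and has $a=s$;
- **(M2)** every inexact path has $e\ge\frac14$, $|q|\le2Re$ and $\frac12\le a\le N-\frac32$.

**Lemma 2.1.** *From a $(2R,N)$-module with $m$ edges one can build an $(R,64RN)$-module with at most $64(3m+4R^2)$ edges.*

*Proof.* Let $B=64R$. A *branch* consists of three copies of the given module in series, joined by new edges. A path through it crosses copy $i$ from a node $Y_i$ to a node $Y_i'$, with labels $a_i,b_i,p_i$ and errors $e_i,q_i$. The joining edges allow exactly the transitions

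$$Y_2=Y_1'+r,\qquad Y_3=Y_2'-r',\qquad r,r'\in\{0,\dots,R-1\},$$

between existing nodes. We keep only the end nodes with $Y_1<R$ and $Y_3'<R$.

Let bars denote averages with weights $(\omega_1,\omega_2,\omega_3)=(\frac14,\frac12,\frac14)$. Let $\rho=Y_2-(Y_1+Y_3)/2$, so that $|\rho|<2R$. Give the path the labels

$$
a=B\bar a+\rho,\qquad
b=B^2\bar b+B(2p_2-p_1-p_3)+\frac{r^2+r'^2}{2},\qquad
p=Bp_1+Y_1'r.\tag{4}
$$

Each term is a fixed multiple of an old label or is determined by a single edge, so these labels are sums over edges.

The new module has 64 branches that share their first and last layers. They are indexed by $\sigma\in\{0,R,\dots,63R\}$. In branch $\sigma$ we replace the labels (4) by

$$(a+\sigma,\ \ b+2\sigma a+\sigma^2,\ \ p+\sigma Y_1).$$

These are again sums over edges, and the replacement changes neither $e$ nor $q$. The bound on the number of edges is immediate.

Define

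$$
V=\bar b-\bar a^2=\sum_i\omega_ie_i+\sum_i\omega_i(a_i-\bar a)^2,\qquad
X=\sum_ic_i\big(q_i+Y_i(a_i-\bar a)\big),
$$

where $(c_1,c_2,c_3)=(-1,2,-1)$. Substituting $p_i=Y_ia_i+q_i$ into (4) gives

$$
e=B^2V+BX+\frac{r^2+r'^2}{2}-\rho^2,\qquad
q=Bq_1+BY_1(a_1-\bar a)+Y_1'r-Y_1\rho.\tag{5}
$$

*Case 1: the three subpaths are exact and have the same value $a_i=s$.* Then $V=X=0$ and $\rho=(r+r')/2$. The new first label is $Bs+\sigma+(r+r')/2$, and

$$e=(r-r')^2/4,\qquad q=Y_1(r-r')/2.$$

If $r=r'$, the path is exact. Since $Y_1+r<2R$, every choice of $Y_1,s,\sigma,r$ is available, which proves (M1). If $r\ne r'$, then $|r-r'|\ge1$ and the three inequalities of (M2) follow.

*Case 2: all other paths.* Either some $e_i\ge\frac14$, or the $a_i$ are integers that are not all equal. In both situations $V\ge\frac1{16}$, so $\sqrt V\le4V$. Every subpath has $e_i\ge0$ and $|q_i|\le4Re_i$. Since $|c_i|=4\omega_i$, the Cauchy–Schwarz inequality gives

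$$|X|\le16RV+8R\sqrt V\le48RV.$$

Also $\rho^2\le4R^2\le64R^2V$. Hence (5) yields

$$e\ge(4096-3072-64)R^2V=960R^2V\ge60.\tag{6}$$

Next, $e_1\le4V$ and $|a_1-\bar a|\le2\sqrt V\le8V$, so

$$|q|\le16BRV+8BRV+4R^2\le1600R^2V\le2Re.$$

Finally, all $a_i$ lie in $[0,N-1]$, one of them is at least $\frac12$, and one is at most $N-\frac32$. Thus $\frac18\le\bar a\le N-\frac98$, and the new first label lies in $[6R,\,BN-7R]$. This proves (M2). □

**Theorem 2.2.** *Let $L\ge1$ and $N=2^{L(L+11)/2}$. There is a trellis with at most $2^{10L+1}$ edges and length at most $2^{10L}$, with half-integer edge labels $a,b$ of magnitude $2^{O(L^2)}$, such that:*

*(a) every path has $0\le a\le N$;*

*(b) every path either has $a\in\mathbb Z$ and $b=a^2$, in which case we call it exact, or has $b\ge a^2+60$;*

*(c) every $s\in\{0,\dots,N\}$ is the value of $a$ on some exact path;*

*(d) every edge into the sink has a tag $\sigma$, and exact paths through that edge have $a\equiv\sigma\pmod4$.*

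*Proof.* One layer of edges $Y\to Y$ with zero labels forms a $(2^L,1)$-module. Apply Lemma 2.1 with $R=2^{L-1},\dots,2,1$ to obtain a $(1,N)$-module. Since $4R^2\le4^L$, there are at most $4^L256^j$ edges after $j$ applications. The labels remain half-integers, and each application increases a bound on their magnitude by a factor $2^{O(L)}$.

In the last application $R=1$, so $r=r'=0$. Every inexact path therefore falls under Case 2 and satisfies (6). An exact path in branch $\sigma$ has $a=64s+\sigma$, which supplies the tags. To finish, add one separate source–sink path with $(a,b)=(N,N^2)$ and tag $0$. □

Since $2\lambda a-b=\lambda^2-(\lambda-a)^2-e$, the theorem gives

$$\max_{\text{paths}}\,(2\lambda a-b)=\lambda^2-\operatorname{dist}(\lambda,\mathbb Z)^2\qquad(0\le\lambda\le N).$$

This already yields a slow program in one variable. For $u(\lambda)=\lambda^2$ and $v(\lambda)=\max(2(\lambda+1)a-b)$, CCCP started at $0$ visits $1,2,\dots,N$ in turn. In terms of the size $n$, the labels have $O(\log^2n)$ bits. No smaller order suffices for $n^{\Omega(\log n)}$ distinct half-integer slopes.

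## 3 Lower Bound Theorem

We now let each additional feature multiply the length of the run by about $N/2$, and then put the program in the form (1).

Fix $L\ge2$, take $N$ from Theorem 2.2, and let $k=d-1$. Set $S_0=0$ and

$$H_j=N^j,\qquad\theta_j=H_j^2+1+S_{j-1},\qquad S_j=S_{j-1}+N\theta_j/2.$$

Since $1+\frac32N\le N^2$, induction gives

$$2S_{j-1}+2\le H_j^2,\qquad\theta_j\le\tfrac32H_j^2.\tag{7}$$

Let $\chi(s)=1,0,-1,0$ for $s\equiv0,1,2,3\pmod4$. We define finite sets $Z_j\subset\mathbb R^j$, ordered by a function $\tau$. The set $Z_0$ is a single point with $\tau=0$. The set $Z_j$ has one *slice* for each $s\in\{0,\dots,N\}$, consisting of the points $(z,H_js)$ where

- $z$ is any point of $Z_{j-1}$, if $s$ is even;
- $z$ is the last point of $Z_{j-1}$, if $s\equiv1\pmod4$;
- $z$ is the first point of $Z_{j-1}$, if $s\equiv3\pmod4$.

Put

$$\tau(z,H_js)=\theta_j(s-N/2)+\chi(s)\tau(z).\tag{8}$$

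The slices occur in the order of $s$, and the even slices traverse $Z_{j-1}$ alternately forward and backward. This is a reflected Gray code with one extra point between sweeps. Its first point is the origin, with $\tau=-S_j$. Its last point is $(H_1N,\dots,H_jN)$, with $\tau=S_j$. We call these the *ends*. Each even slice has at least $(N/2)^{j-1}$ points.

**Lemma 3.1.** *For $P\in Z_k$, the function $Q\mapsto\tau(Q)-\|Q-P\|^2$ has a unique maximizer on $Z_k$, and its maximum exceeds every other value by at least $1$. If $P$ is the last point, the maximizer is $P$. Otherwise it is one or two places after $P$.*

*Proof.* Let $\Gamma(P,Q)=|\tau(P)-\tau(Q)|-\|P-Q\|^2$. We show by induction on $j$ that, for distinct $P,Q\in Z_j$:

1. if they are adjacent in the order, then $\Gamma=1$;
2. if they are not adjacent, then either $\Gamma\le0$, or $\Gamma=2$ and exactly one point lies between them;
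3. if they are not adjacent and one of them is an end, then $\Gamma\le-1$.

There is nothing to prove for $j=0$. Write $P=(z,H_js)$, $Q=(z',H_js')$ and $g=|s-s'|$.

If $g=0$, the claims follow from those for $z,z'$.

If $g\ge2$, the points are not adjacent, and (7) gives

$$\Gamma\le g\theta_j+2S_{j-1}-g^2H_j^2\le g(1+2S_{j-1}-H_j^2)\le-2.\tag{9}$$

If $g=1$, assume that $s$ is even. Then $z'$ is an end of $Z_{j-1}$, and $(z',H_js)$ is adjacent to $Q$. The values of $\tau$ at these two points differ by $\theta_j-S_{j-1}=H_j^2+1$. Therefore

$$\Gamma(P,Q)=\Gamma(z,z')+1.$$

This equals $1$ if $z=z'$, equals $2$ if $z$ is adjacent to $z'$, and is at most $0$ otherwise, by claim 3 for $Z_{j-1}$. That proves claims 1 and 2. In claim 3 the end must be $P$, so $z$ and $z'$ are the two distinct ends of $Z_{j-1}$. Then (9) gives $\Gamma(z,z')\le-2$, which completes the induction.

Now subtract $\tau(P)$ from the function in the lemma. The result is at most $-1$ before $P$, zero at $P$, and $\Gamma(P,Q)$ after $P$. The lemma follows from claims 1 and 2. □

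We next represent $Z_k$ by a trellis with blocks $j=k,\dots,1$, in that order. Block $j$ contains two copies of the trellis of Theorem 2.2, with signs $\varepsilon=\pm1$, and an idle path of the same length with zero labels. A path begins in the positive copy of block $k$. For $j>1$, a last edge with tag $\sigma$ in the copy with sign $\varepsilon$ is redirected as follows.

- If $\sigma$ is even, it leads to the copy with sign $\varepsilon\chi(\sigma)$ in the next block.
- If $\sigma$ is odd, it leads to the idle path of the next block and *fixes* a point $z\in Z_{j-1}$. This is the last point if $\sigma\equiv1\pmod4$ and the first point otherwise.

Idle paths lead to idle paths, and block 1 ends at the sink.

For a path $h$, let $a_j,b_j,\varepsilon_j$ be its labels and sign in each block where it is not idle, and let $e_j=b_j-a_j^2$. Define $A(h)\in\mathbb R^k$ to have coordinate $H_ja_j$ for each such block, with the remaining coordinates given by $z$. Summing over these blocks, put

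$$
\tau(h)=\sum_j\varepsilon_j\theta_j(a_j-N/2),\qquad
2\beta(h)=\tau(h)-\sum_jH_j^2b_j-\|z\|^2,
$$

where the last term is absent if no point is fixed. Both $A$ and $\beta$ are sums over edges, and $A(h)$ always lies in the box $\Omega=\prod_j[0,H_jN]$.

Call $h$ *exact* if it is exact in every block where it is not idle. By (8) and Theorem 2.2(c,d), the vectors $A(h)$ of exact paths are precisely the points of $Z_k$, and for these paths $\tau(h)=\tau(A(h))$. Define the *score* of any path at $x\in\mathbb R^k$ by

$$
\psi_x(h)=2A(h)^Tx+2\beta(h)-\|x\|^2
=\tau(h)-\|A(h)-x\|^2-\sum_jH_j^2e_j.\tag{10}
$$

On exact paths this is the function of Lemma 3.1. The next lemma shows that the other paths do not compete.

**Lemma 3.2.** *Let $x\in\Omega$. If $h$ is inexact, or if $|A_k(h)-x_k|\ge4H_k$, then some exact path has score at least $\psi_x(h)+1$.*

*Proof.* In the first case, let $j$ be the largest index of a block in which $h$ is inexact. In the second case, let $j=k$. Put $\delta=a_j-x_j/H_j$ and $c=\varepsilon_j\theta_j(x_j/H_j-N/2)$.

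On any path, the blocks below $j$ contribute at most $S_{j-1}\le H_j^2/2$ to $\tau$ in absolute value. By (7), the terms of (10) with indices at most $j$ therefore sum to at most

$$c+H_j^2\big(\tfrac32|\delta|-\delta^2-e_j+\tfrac12\big)\le c-9H_j^2,$$

because $e_j\ge60$ or $|\delta|\ge4$.

Keep $h$ unchanged above block $j$. In each block $i\le j$, take instead an exact path whose value $a_i$ is an even integer within $1$ of $x_i/H_i$. The resulting path is exact, and the same terms now sum to at least

$$c-\theta_j-S_{j-1}-\sum_{i\le j}H_i^2\ge c-4H_j^2.\qquad\square$$

**Theorem 3.3.** *Let $d\ge2$, $L\ge2$ and $T_0=\frac14(N/2)^{d-1}$, so that $T_0\ge2^{(d-1)L^2/2}$. There is a chain instance of size at most $5d\,2^{10L}$ with $d$ features, one example, two labels, zero-one loss and $C=1$, whose edge features are dyadic rationals with $O(dL^2)$ bits, such that:*

*(a) every run of (2) terminates at the same global minimizer $w^*$;*

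*(b) for some $w^0\ne w^*$, the function $v$ is differentiable at every iterate, and*

$$\|w^t-w^*\|\ge\tfrac13\|w^0-w^*\|\qquad\text{for all }t\le T_0;$$

*(c) if $w^0$ is a standard Gaussian vector, the run takes at least $T_0$ iterations with probability at least $2/5$.*

*Proof.* Let $M$ be the least power of two with $M\ge4|\beta(h)|$ and $M\ge\|A(h)\|$ for all $h$. Let $\kappa=1/(2M)$. Give the correct label the trellis above, with features

$$\Phi(h)=\kappa\big(A(h),\ M+\beta(h)/M\big)\in\mathbb R^d.$$

The constant $\kappa M$ is placed on the edges leaving the source. Give the wrong label a single edge with feature vector zero. The size bound follows from Theorem 2.2, and the bit bound follows because $M=2^{O(dL^2)}$.

Now $v(w)=\max_hw^T\Phi(h)$ and $u(w)=\frac12\|w\|^2+\max\{1,v(w)\}$. All $\Phi(h)$ have norm less than $1$. Hence

$$u(w)-w^T\Phi(h)\ge\tfrac12\|w\|^2+1-w^T\Phi(h),$$

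with equality at $w=\Phi(h)$, which minimizes the right side. So (2) becomes $w^{t+1}=\Phi(h^t)$.

Suppose $w^t=\Phi(h')$. Up to a term independent of $h$,

$$2\kappa^{-2}\Phi(h)^T\Phi(h')=\psi_{A(h')}(h)+2\beta(h)\beta(h')/M^2.$$

The last term has absolute value at most $\frac18$, so the score of $h^t$ is within $\frac14$ of the maximum. Lemmas 3.1 and 3.2 now give two facts:

- **(F1)** The path $h^t$ is exact, and $|A_k(h^t)-A_k(h')|<4H_k$.
- **(F2)** If $h'$ is exact, then $A(h^t)$ is the maximizer in Lemma 3.1 for $P=A(h')$.

On exact paths $A$ determines $\Phi$, so we may identify their feature vectors with the points of $Z_k$.

*(a)* By (F1) and (F2), every run enters $Z_k$ and advances to its last point, whose feature vector we call $w^*$. For all $w$,

$$F(w)\ge\tfrac12\|w\|^2+1-v(w)\ge1-\tfrac12\max_h\|\Phi(h)\|^2,$$

with equality at a longest vector $\Phi(h)$. By the Cauchy–Schwarz inequality, such a vector is a fixed point of (2). It must therefore be $w^*$.

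*(b)* Start at the first point of $Z_k$. By (F2), the maximizing feature vector is unique at every iterate, so $v$ is differentiable there. Each iteration advances by at most two places. The slices $0,\dots,N/2$ contain more than $\frac N4(N/2)^{k-1}=2T_0$ points. Hence, for $t\le T_0$,

$$\|w^t-w^*\|\ge\kappa H_kN/2.$$

On the other hand,

$$\|w^0-w^*\|\le\kappa\Big(N^2\sum_jH_j^2+\tfrac14\Big)^{1/2}\le\tfrac32\kappa H_kN.$$

*(c)* Write $w^0=(g_1,\dots,g_d)$. Comparing $h^0$ with an exact path that has $A=0$ gives

$$-g_k\frac{A_k(h^0)}{H_k}\le\xi,\qquad\text{where }\xi=\sum_{j<k}|g_j|N^{j+1-k}+\frac{|g_d|}{2H_k}.$$

Since $N\ge2^{13}$ and $\mathbb E|g_j|<0.8$, we have $\mathbb E\xi<1$. By Markov's inequality, the event that $g_k\le-\frac18$ and $\xi\le N/32$ has probability at least $0.45-\frac1{256}>\frac25$.

On this event $A_k(h^0)\le H_kN/4$. By (F1), $w^2$ lies in a slice with index less than $N/4+4\le N/2$. At least $2T_0$ points lie ahead of it, so at least $T_0$ iterations remain. □

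## 4 Upper Bound and Tightness

The upper bound uses the halving argument for parametric paths that goes back to [10]. Versions with several parameters appear in [13, 15]. We also recall a bound of $n^{O(d\log n)}$ on the number of optimal paths from [16], and claim no novelty for a bound of that order. Cutting the trellis into $O(d)$ segments first replaces $n$ by $n/d$.

**Lemma 4.1.** *If $K=n/d\ge2$, then $T(n,d)\le2^{27d\log^2K}$.*

*Proof.* Join the trellises of the correct labels in series, absorb $C$ into their features, and delete everything that is not on a source–sink path. Then $v(w)=\max_hw^T\Phi(h)$ for a single trellis with at most $n$ edges.

Cut this trellis at layers, from left to right. Each segment is as long as possible subject to having at most $K$ edges. If the next layer of edges alone has more than $K$, it forms a segment by itself. Two consecutive segments together have more than $K$ edges, so there are at most $2d$ segments. If their edge counts are $n_i$, the number of ways to choose one node in each boundary layer is at most

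$$\prod_i(1+n_i)\le\Big(1+\frac n{2d}\Big)^{2d}\le K^{2d}.$$

Call two weight vectors *$j$-equivalent* if they give the same set of optimal paths between every two nodes that lie in a common segment and are at most $2^j$ layers apart. There is one class for $j=0$, since there are no parallel edges.

On a class at level $j$, each of these optimal values is a linear function of $w$. For two nodes more than $2^j$ and at most $2^{j+1}$ layers apart, the optimal paths are determined by comparing the possible nodes in the layer $2^j$ steps after the first. Such pairs occur only in segments with at most $2K$ nodes. The class at level $j+1$ is thus determined by the signs of at most $2d(2K)^4$ linear forms.

For $m\ge d$, any $m$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom mi\le(2\mathrm em/d)^d$ sign vectors, zeros included. This is the standard bound on the faces of a hyperplane arrangement. Each class therefore splits into at most $(64\mathrm eK^4)^d\le K^{12d}$ classes. After $\lceil\log K\rceil$ rounds, all pairs within a segment are covered.

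Let the *type* of iteration $t$ consist of the final class of $w^t$ and the boundary nodes of $h^t$. Suppose that iterations $s$ and $t$ have the same type. In each segment, $h^s$ and $h^t$ are then both optimal at $w^t$ between the same two nodes. So $h^s$ is optimal at $w^t$, and

$$F(w^t)=u(w^t)-(w^t)^T\Phi(h^s)\ge u(w^{s+1})-(w^{s+1})^T\Phi(h^s)\ge F(w^{s+1}).$$

Since $u$ is strictly convex, $F$ decreases strictly until termination. Hence $t\le s+1$, and each type occurs at most twice up to termination. It follows that

$$T(n,d)\le2K^{2d+12d\lceil\log K\rceil}\le2^{27d\log^2K}.\qquad\square$$

The main theorem combines the two bounds.

**Theorem 4.2.** *Let $d\ge2$ and $n/d\ge2^{23}$. Then (3) holds. Moreover, suppose that $c\ge1$ and $0<\gamma<1$ satisfy*

$$\|w^t-w^*\|\le c\,\gamma^t\,\|w^0-w^*\|\qquad\text{for all }t\ge0$$

*on every run, with limit $w^*$, on every chain instance of size at most $n$ with $d$ features. Then*

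$$\frac{\log(3c)}{\log(1/\gamma)}\ge2^{\,d\log^2(n/d)/1200}.$$

*Proof.* The upper bound is Lemma 4.1. For the lower bound, apply Theorem 3.3 with $L=\lfloor\frac1{10}\log\frac n{5d}\rfloor\ge2$. Then $\log(n/d)\le10(L+1)+\log5\le17L$, so

$$\log T_0\ge dL^2/4\ge d\log^2(n/d)/1200.$$

Part (b) of that theorem gives $T(n,d)\ge T_0$ and $c\gamma^{T_0}\ge\frac13$. □

Forbidden transitions are not essential to the order of the bound. Add every missing edge between consecutive layers, with $A$-label zero and a sufficiently negative $\beta$-label, and choose $M$ afterwards. No path through a new edge is imputed at a point of $Z_k$, so the run in Theorem 3.3(b) visits the same points of $Z_k$. The size remains $d\,2^{O(L)}$.

The results concern exact termination and relative error, and the constants have not been optimized. The steps in our instances are very small in absolute terms, so there is no conflict with the absolute-tolerance guarantees of [6, 7]. The features depend on the position in the chain and use more than logarithmic precision, although the encoding length is polynomial in $n$. We know of no earlier superpolynomial lower bound for CCCP on structural SVMs with hidden chains and a fixed number of features.

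## References

[1] I. E.-H. Yen, N. Peng, P.-W. Wang and S.-D. Lin. On convergence rate of concave-convex procedure. NIPS Workshop on Optimization for Machine Learning, 2012.

[2] A. L. Yuille and A. Rangarajan. The concave-convex procedure. Neural Computation, 15:915–936, 2003.

[3] C.-N. J. Yu and T. Joachims. Learning structural SVMs with latent variables. ICML, 2009.

[4] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. Acta Mathematica Vietnamica, 22(1):289–355, 1997.

[5] B. Sriperumbudur and G. Lanckriet. On the convergence of the concave-convex procedure. NIPS, 2009.

[6] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). Journal of Optimization Theory and Applications, 202:475–496, 2024.

[7] S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

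[8] D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. SIAM Journal on Computing, 39(2), 2009.

[9] A. Vattani. k-means requires exponentially many iterations even in the plane. Discrete & Computational Geometry, 45, 2011.

[10] D. Gusfield. Sensitivity analysis for combinatorial optimization. PhD thesis, University of California, Berkeley, 1980.

[11] P. J. Carstensen. The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan, 1983.

[12] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. Journal of Computer and System Sciences, 63(2), 2001.

[13] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. FOCS, 2019.

[14] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM Journal on Computing, 21(1), 1992.

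[15] F. Barth, S. Funke and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. ESA, 2022.

[16] S. Chillara, K. Gajjar and N. Raja. Shortest paths with linear edge weights. Preprint. Cited from memory for attribution only; no proof above depends on it.
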